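# A Failure-Counting Proof of the Regret Bound for Sparse Bandit Learning Based Location Management

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Sparse Upper confidence bound based Learning aided Caching algorithm (SULC) of He *et al.* learns which address mappings a satellite should store. We give a short proof of its logarithmic regret bound, with every constant as originally stated. The setting is that of unit-range rewards with means at most one, natural logarithms, an exploration parameter α ≥ 1.5, and the gap-weighted regret used in the original analysis. Hoeffding's inequality is applied once, to count the confidence intervals that ever fail, and the rest of the proof is deterministic. The original analysis identifies this regret with the shortfall in reward, which presumes a full cache. We show that the same bound on the shortfall is false in general, and we prove two corrected versions. For base-10 logarithms we obtain the stated logarithmic term, but with a larger additive constant when α < 1.5 ln 10.**

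***Index Terms*—Sparse bandits, Multiple plays, Mapping allocation, Regret analysis.**

## I. Introduction

In a space-ground integrated network, a satellite answers a location query quickly if it has cached the mapping from the destination's identifier to its network address. Only $\gamma$ of the $M$ mappings fit on board, and only $K$ of them are popular enough to repay the caching cost. He *et al.* [1] proposed SULC for learning which mappings to keep. Their main theorem bounds its regret by a constant plus a logarithmic term, whose outer sum runs over just $K-\gamma$ mappings.

SULC is a multiple-play version of the SparseUCB algorithm of Kwon, Perchet and Vernade [2], whose analysis splits the regret into five quantities and bounds them separately. The proof in [1] follows the same plan, with separate tail estimates for each of the three phases and for popular and unpopular mappings. We know of no other proof. We reuse two observations from [2]: a Round-robin phase is repeated only if a popular arm is inactive, and outside that phase an unpopular arm is played only while active.

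Our other ingredients come from the study of Upper Confidence Bound (UCB) policies. The comparison of indices and the union bound over sample sizes and times are due to Auer *et al.* [3]. In [4], each selected suboptimal item was paired with an omitted optimal one. The authors of [5] set aside the rounds in which a confidence interval fails and charged them at the worst-case price. The separation of one concentration statement from a deterministic argument was recently advocated in [6]. None of these works treats the activity tests or the phase changes of SULC.

The contributions of this paper are as follows.

1) We observe that all tests in SULC use one triangular array of confidence intervals per mapping, and that at most three of its entries fail on average. Charging whole steps to single failures replaces all the phase-wise tail estimates. In particular, a UCB step whose candidate set misses an optimal mapping needs no analysis of its own. That case is a separate term in [2] and is omitted in [1, (48)].

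2) We deduce the bound [1, (33)] with its printed constants, for every $1\le\gamma\le K$, for the gap-weighted regret [1, (22)] and under the assumptions of Section II. The only external result used is Hoeffding's inequality.

3) We resolve two ambiguities in the original statement. The bound fails for the reward shortfall [1, (21)], because SULC leaves cache positions vacant. It holds if these are filled by index and $\gamma$ divides $M$. For base-10 logarithms we recover the logarithmic term for all $\alpha\ge1.5$, and the printed additive term for $\alpha\ge1.5\ln10$.

Section II describes the model and the algorithm, and Section III formulates the problem. Section IV proves the bound, while Section V discusses the two ambiguities. Section VI concludes.

## II. System Overview

### A. System model

Each satellite learns on its own, so we drop the satellite subscript used in [1]. Let $1\le\gamma\le K<M$, and write $\mathcal M=\{1,\dots,M\}$, $\mathcal K=\{1,\dots,K\}$ and $\Gamma=\{1,\dots,\gamma\}$.

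Every mapping $m$ has an infinite i.i.d. sequence of rewards, lying in an interval of length one. Caching $m$ for the $n$th time yields the $n$th term, and $\bar r_m(n)$ denotes the average of the first $n$ terms. The means satisfy

$$1\ge\mu_1\ge\dots\ge\mu_K>0\ge\mu_{K+1}\ge\dots\ge\mu_M. \tag{1}$$

This includes the $[0,1]$-valued rewards assumed in [1, Lemma 4], and it also permits negative means. Different mappings need not be independent. The mappings in $\mathcal K$ are called *popular*. We assume $\mu_\gamma>\mu_{\gamma+1}$, since the bound of [1] otherwise divides by zero.

### B. The SULC algorithm

Fix $\alpha\ge1.5$. Logarithms are natural, except in Section V-B. Let $s(t)$ be the set cached in time slot (TS) $t$, and let $N_m(t)$ count the TSs before $t$ in which $m$ was cached. Put

$$c(n,t)=\sqrt{\frac{\alpha\log t}{n}}.$$

The active set, the sufficiently sampled set and the indices are

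$$\begin{aligned}
A(t)&=\{m:\bar r_m(N_m(t))\ge c(N_m(t),N_m(t))\},\\
S(t)&=\{m:\bar r_m(N_m(t))\ge c(N_m(t),t)\},\\
\hat r_m(t)&=\bar r_m(N_m(t))+c(N_m(t),t).
\end{aligned}\tag{2}$$

SULC proceeds in *steps*, the first being a Round-robin step. A later step starting in TS $t$ is of one of three kinds.

- *Round-robin*, if $|A(t)|<K$. Every mapping is cached exactly once during $\lceil M/\gamma\rceil$ TSs.
- *Force-log*, if $|A(t)|\ge K>|S(t)|$. For one TS, the set $A(t)\setminus S(t)$ is cached, or any $\gamma$ of its members if it has more than $\gamma$.
- *UCB*, otherwise. For one TS, the $\gamma$ members of $S(t)$ with the highest indices are cached.

## III. Problem Formulation

### A. Cumulative regret

Let $\mu^*=\frac1\gamma\sum_{i\in\Gamma}\mu_i$, $\Delta_m=\mu^*-\mu_m$ and $\Delta_{i,k}=\mu_i-\mu_k$. The quantity analyzed in [1, (22), (26)–(29)] is the expectation of the gap-weighted regret

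$$Reg(T)=\sum_{t=1}^T\sum_{m\in s(t)}\Delta_m. \tag{3}$$

The *cost* of a step is its contribution to (3). With $y^+=\max\{y,0\}$, define

$$Q=\sum_{m\notin\Gamma}\Delta_m,\qquad H=\sum_{i\in\Gamma}\Delta_i^+,\qquad D=\sum_{m\in\mathcal M}|\Delta_m|.$$

Since $\sum_{i\in\Gamma}\Delta_i=0$, we have $D=Q+2H$.

For $k\in\mathcal K$, let $\hat n_k$ be the least positive integer such that $\log(n)/n\le\mu_k^2/(4\alpha)$ for all $n\ge\hat n_k$. The largest of these is $\hat n:=\hat n_K$. Each of them is at least $17$, because $\log(16)/16>1/6\ge\mu_k^2/(4\alpha)$.

### B. Problem analysis

A pair of integers $(n,t)$ with $1\le n\le t$ is a *failure* of mapping $m$ if

$$|\bar r_m(n)-\mu_m|\ge c(n,t). \tag{4}$$

Let $W_m$ be the total number of failures of $m$. It depends on the reward sequence alone.

We say that a step starting in TS $t>1$ *reads* the pair $(N_m(t),t)$ of every mapping $m$, and also the pair $(N_m(t),N_m(t))$ of every mapping $m$ that it caches. **No pair of a mapping is read twice.** Indeed, a pair of the first kind is off the diagonal and determines $t$, while reading a pair of the second kind is followed by an increase of $N_m$.

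A Force-log or UCB step is *clean* if it reads no failure of a popular mapping and $S(t)\cup s(t)\subseteq\mathcal K$. Let $\tau$ be the last TS up to $T$ in which a clean Force-log step occurs, with $\tau=1$ if there is none.

## IV. Performance Analysis of SULC

The first lemma is the only probabilistic estimate in the proof.

**Lemma 1.** *Every mapping satisfies $\mathbb E[W_m]\le3$.*

*Proof.* See Appendix A. □

**Lemma 2.** *On every sample path,*

$$\begin{aligned}
Reg(T)\le{}& D\sum_{k\in\mathcal K}W_k+\gamma\sum_{m\notin\mathcal K}\Delta_mW_m+(\hat nQ+H)\\
&+4\alpha\log(\tau)\sum_{k\in\mathcal K}\frac{\Delta_k^+}{\mu_k^2}
+4\alpha\log(T)\sum_{k\in\mathcal K\setminus\Gamma}\sum_{i\in\Gamma}\frac1{\Delta_{i,k}}.
\end{aligned}\tag{5}$$

*Proof.* See Appendix B. □

As $\tau\le T$, these two lemmas already give logarithmic regret. In the boundary case $K=\gamma$, the bound of [1] does not depend on $T$. The next lemma is needed only for that case.

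**Lemma 3.** *If $K=\gamma$, then $\mathbb E[4\alpha\log(\tau)/\mu_K^2]\le2\hat n+9M$.*

*Proof.* See Appendix C. □

The theorem now follows by comparing terms.

**Theorem 1** (the bound of [1, Theorem 1]). *Under the assumptions of Section II, the regret (3) of SULC satisfies $\mathbb E[Reg(T)]\le B(T)$ for every $T\ge1$, where*

$$\begin{aligned}
B(T)={}&4\alpha\log(T)\sum_{k\in\mathcal K\setminus\Gamma}\Delta_{1,k}\Big(\frac1{\mu_k^2}+\sum_{i\in\Gamma}\frac1{\Delta_{i,k}^2}\Big)\\
&+2\sum_{k\in\mathcal K\setminus\Gamma}\Delta_{1,k}\Big(\gamma+\frac1{\mu_k^2}+\sum_{i\in\Gamma}\frac1{\Delta_{i,k}^2}\Big)+4\sum_{m\notin\mathcal K}\Delta_m\\
&+\Big(1+\sum_{k\in\mathcal K}\Big(\hat n_k+\frac2{\mu_k^2}\Big)\Big)\sum_{m\in\mathcal M}|\Delta_m|.
\end{aligned}\tag{6}$$

*Proof.* Since $\hat n_k\ge17$ and $\mu_k\le1$, the last two lines of (6) add up to at least

$$\big(\hat n+3+19(K-1)\big)D+4\sum_{m\notin\mathcal K}\Delta_m.$$

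By Lemma 1 and $\gamma\le K$, the first two terms of (5) have total expectation at most

$$3KD+3K\sum_{m\notin\mathcal K}\Delta_m\le\big(3+6(K-1)\big)D+3\sum_{m\notin\mathcal K}\Delta_m.$$

It therefore suffices to bound the expectation of the last three terms of (5) by $(\hat n+13(K-1))D$ plus the first line of (6).

*Case $K>\gamma$.* We have $\hat nQ+H\le\hat nD$. For $i\in\Gamma$ and $k\in\mathcal K\setminus\Gamma$, we also have $\Delta_k^+\le\Delta_{1,k}$, $\Delta_i^+\le\Delta_{1,i}$ and $0<\Delta_{i,k}<\mu_i$. Hence

$$\frac{\Delta_i^+}{\mu_i^2}+\frac1{\Delta_{i,k}}\le\frac{\Delta_{1,i}+\Delta_{i,k}}{\Delta_{i,k}^2}=\frac{\Delta_{1,k}}{\Delta_{i,k}^2}.$$

Summing over $\Gamma$ and the nonempty set $\mathcal K\setminus\Gamma$, and using $\tau\le T$, shows that the two logarithmic terms of (5) add up to at most the first line of (6).

*Case $K=\gamma$.* The last term of (5) vanishes. By Lemma 3, the two terms before it have total expectation at most

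$$\hat nQ+H+(2\hat n+9M)H\le\hat nD+10MH.$$

If $K=1$, then $H=0$. If $K\ge2$, then $H\le(K-1)\mu^*$ and $(M-K)\mu^*\le Q$, so

$$MH=KH+(M-K)H\le(K-1)(2H+Q)=(K-1)D.$$

In either event the required bound holds. □

## V. Discussions

Nothing in this section is needed for Theorem 1.

### A. Vacant cache positions

In [1, (21)], the regret is first introduced as the expectation of the reward shortfall

$$Loss(T)=T\sum_{i\in\Gamma}\mu_i-\sum_{m\in\mathcal M}\mu_mN_m(T+1)=Reg(T)+\mu^*V(T), \tag{7}$$

where $V(T)=\sum_{t\le T}(\gamma-|s(t)|)$ counts the vacant positions. The passage to [1, (22)] takes $V(T)=0$, although a Force-log step may cache a single mapping. The next result shows that Theorem 1 cannot be transferred to (7) as it stands, and gives two repairs.

**Proposition 1.** *Under the assumptions of Section II, the following statements hold.*

*(a) There is an instance with rewards in $[0,1]$ on which SULC has $\mathbb E[Loss(T)]>B(T)$ for infinitely many $T$.*

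*(b) SULC always satisfies*

$$\mathbb E[Loss(T)]\le B(T)+(\gamma-1)\mu^*\Big(\hat n+3M+4\alpha\log(T)\sum_{k\in\mathcal K}\frac1{\mu_k^2}\Big).$$

*(c) Suppose that $\gamma$ divides $M$, and that each Force-log step fills its vacancies with the highest-index members of $S(t)$. Then the cache is always full and $\mathbb E[Loss(T)]\le B(T)$.*

*Proof.* See Appendix D. □

### B. Base of the logarithm

The theorem in [1] does not specify a base. Its thresholds come from [2], [3], which use natural logarithms, but its appendices contain the exponent $2\alpha/\ln10$, which corresponds to base 10. Both SULC and (6) depend only on the product $\alpha\log(\cdot)$, so Theorem 1 applies verbatim in base 10 when $\alpha\ge1.5\ln10$.

For $1.5\le\alpha<1.5\ln10$, we obtain the same logarithmic term with a larger additive one. Let $W_m$ count only the failures that are read, and replace $\hat n$ by $\max\{\hat n_K,17\}$. The pathwise arguments of Appendices B and C are unchanged, so it suffices to bound $\mathbb E[W_m]$ by an absolute constant.

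At most two pairs of $m$ with second coordinate $t$ are read. Thus $\mathbb E[W_m]\le2\sum_tp_t$, where $p_t$ is the probability that $(n,t)$ is a failure for some $n\le t$. The maximal form of Hoeffding's inequality [7] states that

$$\mathbb P\Big\{\max_{n\le y}\,n|\bar r_m(n)-\mu_m|\ge z\Big\}\le2e^{-2z^2/y}\qquad(y\ge1,\ z\ge0).$$

We apply it to each block $1.2^j\le n<1.2^{j+1}$, which is the usual peeling argument (see [8]). This gives $p_t\le2(1+6\ln t)\,t^{-1.08}$, which is summable.

We do not prove the printed additive term in this range of $\alpha$. The argument of [1] does not establish it either: for example, [1, (46)] bounds $\sum_nn^{-2\alpha/\ln10}$ by $2$, whereas this sum is about $3.9$ at $\alpha=1.5$.

## VI. Conclusions

Each mapping has at most three failed confidence intervals on average, and each failure is charged for at most one step of SULC. The other steps are controlled by counting samples. For unit-range rewards with means at most one, natural logarithms and $\alpha\ge1.5$, this proves the bound of [1] on the gap-weighted regret with its original constants. A bound on the reward shortfall must either pay for the vacant cache positions or fill them.

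## Appendix

### A. Proof of Lemma 1

For i.i.d. rewards in an interval of length one, Hoeffding's inequality [7] gives $\mathbb P\{|\bar r_m(n)-\mu_m|\ge a\}\le2e^{-2na^2}$ for all $a\ge0$. Hence $(n,t)$ is a failure with probability at most $2t^{-2\alpha}\le2t^{-3}$. Counting the pair $(1,1)$ separately,

$$\mathbb E[W_m]\le1+\sum_{t\ge2}t\cdot2t^{-3}\le3.$$

### B. Proof of Lemma 2

Assign each step that starts by TS $T$ to the first class below that contains it. The five classes give the five terms of (5), in order.

*1) Steps that read a failure of a popular mapping.* There are at most $\sum_{k\in\mathcal K}W_k$ of them. A step caches each mapping at most once, so it costs at most $D$.

*2) Force-log and UCB steps with $S(t)\cup s(t)\not\subseteq\mathcal K$.* Let $m$ be a member of $S(t)\cup s(t)$ with the smallest mean. Then $\mu_m\le0$, and the step costs at most $\gamma\Delta_m$. If $m\in S(t)$, then $(N_m(t),t)$ is a failure of $m$. Otherwise $m$ is cached and active, so $(N_m(t),N_m(t))$ is a failure of $m$. In both cases the step reads a failure of $m$, so at most $W_m$ steps are charged to $m$.

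*3) Round-robin steps.* Unless the step is the initial one, some popular $k$ is inactive. With $n=N_k(t)$, the pair $(n,n)$ is read and is not a failure, so

$$\mu_k-c(n,n)<\bar r_k(n)<c(n,n).$$

Thus $\log(n)/n>\mu_k^2/(4\alpha)$, which forces $n<\hat n$. Every earlier Round-robin step cached $k$, so the present one is among the first $\hat n$. A complete Round-robin step costs $Q$. At most one is cut short by the horizon, and it costs at most $Q+H$. The class therefore costs at most $\hat nQ+H$.

*4) Clean Force-log steps.* Every cached $k$ is popular and lies outside $S(t)$, and $(N_k(t),t)$ is not a failure. Hence $\mu_k<2c(N_k(t),t)$, which gives

$$N_k(t)<4\alpha\log(\tau)/\mu_k^2. \tag{8}$$

The counter $N_k(t)$ is at least one and increases whenever $k$ is cached. So $k$ appears in at most $4\alpha\log(\tau)/\mu_k^2$ of these steps, costing at most $\Delta_k^+$ each time.

*5) Clean UCB steps.* Here $S(t)\subseteq\mathcal K$ and $|S(t)|\ge K$, so $S(t)=\mathcal K$. Pair the mappings $i\in\Gamma\setminus s(t)$ bijectively with the mappings $k\in s(t)\setminus\Gamma$. The cost of the step is the sum of $\Delta_{i,k}$ over the pairs. Since $k$ was preferred to $i$,

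$$\mu_i<\hat r_i(t)\le\hat r_k(t)<\mu_k+2c(N_k(t),t). \tag{9}$$

Therefore $N_k(t)<4\alpha\log(T)/\Delta_{i,k}^2$. A given pair $(i,k)$ thus occurs at most $4\alpha\log(T)/\Delta_{i,k}^2$ times, at a total cost of at most $4\alpha\log(T)/\Delta_{i,k}$.

### C. Proof of Lemma 3

Put $b=4\alpha/\mu_K^2$, $x=b\log\tau$ and $W=\sum_mW_m$. Since $\mathbb E[W]\le3M$, it suffices to show that $x>2\hat n$ implies $x\le8M+W/3$.

Suppose that $x>2\hat n$. Then $\tau>1$, and by (8) a mapping $j\in s(\tau)$ has $N_j(\tau)<x$. As $K=\gamma$, every Round-robin step and every clean UCB step caches $j$. Fewer than $x$ such steps therefore precede $\tau$, and each lasts at most $M$ TSs. By (8), there are at most $Kx$ clean Force-log steps. Every other step lasts one TS and reads a failure. Hence

$$\tau\le2Mx+W.$$

We have $b\log y\le\max\{\hat n,y\}$ for all real $y\ge1$, because $b\log\hat n\le\hat n$ and $\log(y)/y$ decreases for $y\ge\hat n$. Taking $y=\sqrt\tau$ and using $x>2\hat n$ gives $x\le2\sqrt\tau$. Since also $x>12$,

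$$x\le\frac{4\tau}{x}\le8M+\frac W3.$$

### D. Proof of Proposition 1

*(a)* Take $M=20$, $K=11$ and $\gamma=10$. Let the rewards be constant, equal to $1$ on $\Gamma$, to $0.1$ for mapping $11$, and to $0$ elsewhere. Write $\ell=\alpha\log T$.

Here $W_m=1$ for every $m$. By Appendix B, all but $O(1)$ steps are clean, and there are $O(\ell)$ clean Force-log steps up to TS $T$. The run is deterministic once a tie-breaking rule is fixed. A random choice among more than ten Force-log candidates can still occur, so we argue on every sample path.

For large $T$, some TS $t\in[T/2,T]$ is a clean UCB step. Then $11\in S(t)$, so $N_{11}(T+1)\ge100\ell-O(1)$. A clean UCB step caches mapping $11$ only if its index is at least $1$, which happens at most $\ell/0.81<2\ell$ times. Hence there are at least $98\ell-O(1)$ clean Force-log steps.

A member of $\Gamma$ lies outside $S(t)$ only while its counter is below $\ell$, so it appears in at most $\ell$ of these steps. No TS has a negative shortfall. Consequently

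$$Loss(T)\ge9.9\cdot98\,\ell-10\ell-O(1)\ge960\ell-O(1),$$

with constants that do not depend on the sample path. On the other hand, $B(T)=3.6\,(100+10/0.81)\,\ell+O(1)\le405\ell+O(1)$.

*(b)* Each step leaves at most $\gamma-1$ positions vacant, and a UCB step leaves none. Classes 1–4 of Appendix B contain at most $\sum_mW_m+\hat n+4\alpha\log(T)\sum_{k\in\mathcal K}\mu_k^{-2}$ steps. Now apply (7), Lemma 1 and Theorem 1.

*(c)* The filling is possible because $S(t)\subseteq A(t)$ and $|A(t)|\ge\gamma$. Hence $Loss(T)=Reg(T)$. Classes 1–3 of Appendix B are bounded as before. By the first part of the proof of Theorem 1, their expected cost is at most the last two lines of (6).

Apply the pairing of class 5 to every clean step, and consider a pair $(i,k)$. If $k\notin S(t)$, then (8) holds, and the pair costs at most $\Delta_{1,k}$.

If $k\in S(t)$, the step is either a UCB step or a filled Force-log step. In both cases $S(t)\cup s(t)$ has at least $K$ members, so it equals $\mathcal K$. Thus $i\in S(t)$, and (9) holds.

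The clean steps therefore cost at most

$$4\alpha\log(T)\sum_{k\in\mathcal K\setminus\Gamma}\Big(\frac{\Delta_{1,k}}{\mu_k^2}+\sum_{i\in\Gamma}\frac1{\Delta_{i,k}}\Big),$$

which does not exceed the first line of (6).
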